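# Optimal Allocation Strategies in a Discrete-Time Bandit Problem with Many Correlated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent divides one unit of time per period among a safe arm and $n$ risky arms. The first breakthrough, on any arm, earns a fixed prize, and its probability is exponential in the time allocated. The arms' breakthrough rates have an arbitrary joint prior with finite third moments. For one risky arm with two types, Hu and Zou (2024a) show that optimal exploration fades without ever ending. We describe the long-run behavior of every optimal plan in the general problem, provided that exploring is worthwhile at the outset. Exploration never ends before a breakthrough. Exploration time per period converges to the optimum for a known rate, namely the highest rate that a mixture of arms can guarantee. When that rate is below break-even, exploration time is asymptotically geometric, and its division approaches a minimum-variance portfolio of the arms that remain in use. The variance is taken under the limiting posterior, and it determines the geometric ratio explicitly. With independent, nondegenerate rates, an arm that has been tried is never dropped. With correlated rates it can be.

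**Keywords:** multi-armed bandit; correlated arms; discrete time; rate of convergence; minimum-variance portfolio.

## 1 Introduction

A researcher usually has several routes to the same goal. She does not know how productive each one is, and failure on one changes her view of the others: two compounds may rely on the same mechanism, or on rival hypotheses. In every period she must decide how much time to take from routine work and how to spread it over the routes. This paper studies that problem as a discrete-time exponential bandit with divisible time, any number of risky arms, and a general joint prior on their breakthrough rates.

Our starting point is Proposition 2 of Hu and Zou (2024a), where a single risky arm is either worthless or has a known positive rate. In continuous time, this problem is solved by exploring full time until a finite date (Keller, Rady, and Cripps 2005). Hu and Zou show that in discrete time there is no such date. The allocation decreases to zero, and the posterior approaches its cutoff without reaching it. Their subsequent papers add comparative statics in task difficulty and teams of agents (Hu and Zou 2024b, 2025). A later revision, whose abstract we recall but which we have not consulted, allows success technologies with a nonincreasing hazard rate. All of these are two-armed models.

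Endless exploration also appears in Malueg and Tsutsui (1997), under quadratic costs, and in Benkert and Letina (2025), where at most one of a continuum of projects can succeed. Particular correlation structures have been solved in continuous time, for example by Klein and Rady (2011) and Wu (2026). We know of no description of optimal discrete-time divisible allocations under a general joint prior. The index theorem of Gittins and Jones (1974) requires independence, and the monotone recursion of Hu and Zou relies on there being one arm with two types.

We show that the long run is governed by two numbers. The first is the *guaranteed rate*, the highest breakthrough rate that a fixed mixture of arms achieves in every state. If exploration is worth starting, it never ends before a breakthrough, and the time it receives converges to what an agent who knew the guaranteed rate would choose (Proposition 1). The second number matters when the guaranteed rate is below break-even, as it is whenever all arms may be worthless. It is the smallest variance, under the limiting posterior, of a mixture of the arms that stay in use. Our main result (Proposition 2) is that the agent's shares approach a minimum-variance portfolio in the sense of Markowitz (1952), although she is risk neutral. Her exploration time in period $t$ is $D\rho^t+O(\rho^{2t})$, where $\rho$ solves a quadratic equation involving that variance.

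For independent, nondegenerate arms, the limit can be computed directly from the prior (Proposition 3). In Hu and Zou's model this gives the rate of convergence in closed form. One of their conclusions does not generalize: with three types, the allocation need not decrease from the first period on.

The no-stopping step adapts Hu and Zou's last-period argument, and we also follow them in working with unconditional probabilities. The main difficulty is elsewhere. The set of arms in use could keep changing, so the optimality conditions cannot simply be linearized. We show that the optimal path nearly follows the iterates of a homogeneous proximal map (Moreau 1965). An ascent inequality from nonlinear power methods (Journée et al. 2010; see also Bungert et al. 2021) then forces its direction to settle.

## 2 The Model

Periods are indexed by $t=1,2,\ldots$, and the discount factor is $\delta\in(0,1)$. For a vector $z$, write $|z|=\sum_i|z_i|$ and let $\|z\|$ be its Euclidean norm. Let $\Delta=\{u\in\mathbb R^n_+:|u|=1\}$ be the set of mixtures of risky arms.

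In period $t$ the agent chooses $a_t\in\mathbb R^n_+$ with *exploration time* $b_t=|a_t|\le1$. When $b_t>0$, her *shares* are $u_t=a_t/b_t\in\Delta$. The safe arm pays $(1-b_t)\ell$, where $\ell>0$, and has present value $L=\ell/(1-\delta)$. Given the vector of rates $\theta\in\mathbb R^n_+$, a breakthrough occurs with probability $1-e^{-\theta\cdot a_t}$. It ends the problem and gives the present value $G=\gamma L$, with $\gamma>1$, from the next period.

The rates are drawn once from a prior $\mu$. Throughout, we assume $E|\theta|^3<\infty$. Hu and Zou's model is the case $n=1$ in which $\theta=\lambda$ with probability $\pi_0$ and $\theta=0$ otherwise.

Let $x_t=a_1+\cdots+a_t$, with $x_0=0$, and define

$$S(x)=E\,e^{-\theta\cdot x},\qquad f(x)=-\nabla S(x)=E\,[\theta e^{-\theta\cdot x}],\qquad m(x)=\frac{f(x)}{S(x)}.$$

The probability of $t$ failures is $S_t=S(x_t)$. After them the posterior is $\mu_{x_t}$, where $\mu_x$ has density $e^{-\theta\cdot x}/S(x)$ with respect to $\mu$. The mean of $\mu_x$ is $m(x)=-\nabla\ln S(x)$, and its covariance matrix is the Hessian of $\ln S$.

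Every posterior has the same null sets as $\mu$. Thus either all these covariance matrices are nonsingular, in which case we call the prior *nonsingular*, or none is. The derivatives of $S$ up to order three are continuous and bounded on $\mathbb R^n_+$.

The guaranteed rate is

$$v=\max_{u\in\Delta}\ \inf_{\theta\in\operatorname{supp}\mu}\theta\cdot u. \tag{1}$$

The infimum is upper semicontinuous in $u$, so a maximizer $u^*$ exists.

## 3 The Bandit Problem

Decisions are needed only after an unbroken run of failures, so a plan is a sequence $\mathbf a=(a_t)_{t\ge1}$. Put

$$c=\gamma-1,\qquad R=\frac{\delta c}{1-\delta}.$$

Treating $G$ as a flow of $\gamma\ell$ per period, the expected payoff is $G-\ell\,C(\mathbf a)$, where

$$C(\mathbf a)=\sum_{t\ge1}\delta^{t-1}S_{t-1}(c+b_t). \tag{2}$$

We call $C$ the *cost* of the plan. It is continuous on the set of plans, which is compact in the product topology. Hence an optimal plan $\boldsymbol\alpha=(\alpha_t)$ exists. We do not claim that it is unique, and our results apply to each optimal plan. Since $S_t>0$, the part of an optimal plan after period $t$ is optimal for the prior $\mu_{x_t}$.

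Summation by parts gives the *gain* over never exploring:

$$\frac{c}{1-\delta}-C(\mathbf a)=\sum_{t\ge1}\delta^{t-1}g_t,\qquad g_t=R(S_{t-1}-S_t)-S_{t-1}b_t. \tag{3}$$

When $b_t>0$, define the *yield* of period $t$ by $r_t=b_t^{-1}\ln(S_{t-1}/S_t)$. It is the average of $u_t\cdot m$ over the segment from $x_{t-1}$ to $x_t$. Convexity of $\ln S$ therefore gives

$$u_t\cdot m(x_t)\le r_t\le u_t\cdot m(x_{t-1}), \tag{4}$$

with strict inequalities if the prior is nonsingular. Also, $1-e^{-s}\le s$ gives

$$g_t\le S_{t-1}b_t(Rr_t-1). \tag{5}$$

Thus $1/R$ is the break-even rate. In Hu and Zou's notation it equals $\lambda\pi_{\min}$.

As a benchmark, consider one arm with a known rate $r\ge0$. Its minimal cost satisfies

$$K(r)=\min_{b\in[0,1]}\{c+b+\delta e^{-rb}K(r)\}. \tag{6}$$

Equivalently, $K(r)=\min_b(c+b)/(1-\delta e^{-rb})$, so $K$ is continuous. The minimizer $b^*(r)$ in (6) is unique, because the objective is strictly convex when $r>0$ and strictly increasing when $r=0$. If $r\le1/R$, then (3) and (5) give $K(r)=c/(1-\delta)$ and $b^*(r)=0$. If $r>1/R$, a small experiment has a positive gain, so $b^*(r)>0$.

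Now let $W(x)\ge0$ be the maximal gain under the prior $\mu_x$. Then

$$W(x)>0\quad\Longleftrightarrow\quad\max_i m_i(x)>1/R. \tag{7}$$

Indeed, if $m_i(x)>1/R$, a small experiment on arm $i$ has a positive gain. If all posterior means are at most $1/R$, Jensen's inequality gives $S(x+z)/S(x)\ge e^{-|z|/R}$ for $z\ge0$. Every plan then costs at least $K(1/R)=c/(1-\delta)$.

The following assumption is therefore necessary and sufficient for exploration to be of any value.

**Assumption 1** $\max_iE\theta_i>1/R$.

We need no counterpart of Hu and Zou's Assumption 2.

## 4 Simplifying the Problem

We first collect the optimality conditions. Define the vector

$$H_{t+1}=\sum_{s\ge0}\delta^s(c+b_{t+s+1})f(x_{t+s}). \tag{8}$$

It plays the role of the scalar $H_{t+1}$ in Hu and Zou's transformation lemma.

**Lemma 1 (Marginal conditions)** *Every optimal plan has the following properties.*

*(a) If $\alpha_{t,i}>0$, then $\delta H_{t+1,i}=\max_j\delta H_{t+1,j}\ge S_{t-1}$.*

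*(b) If $b_t<1$, then $\delta H_{t+1,j}\le S_{t-1}$ for all $j$.*

*(c) If $b_t,b_{t+1}>0$, then $r_{t+1}\le r_t$, strictly if the prior is nonsingular.*

**Proof.** Since $f$ is bounded, (2) can be differentiated term by term:

$$\frac{\partial C}{\partial a_{t,i}}=\delta^{t-1}\left(S_{t-1}-\delta H_{t+1,i}\right).$$

Time on an arm in use can be withdrawn or moved to another arm, which gives (a). If $b_t<1$, time can be added to any arm, which gives (b).

For (c), add $\varepsilon(u_{t+1}-u_t)$ to $\alpha_t$ and subtract it from $\alpha_{t+1}$. This is feasible for $0<\varepsilon\le\min\{b_t,b_{t+1}\}$. It changes no $b_s$, and no $x_s$ other than $x_t$. By (2) and optimality, it cannot lower $S(x_t)$. Hence $u_{t+1}\cdot m(x_t)\le u_t\cdot m(x_t)$, and (4) completes the proof. ■

The next lemma is the tool for dealing with changes in the set of arms in use. For two positive sequences, the symbol $\asymp$ means that their ratio is bounded away from zero and infinity for large $t$.

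**Lemma 2 (Settling of directions)** *Let $U:\mathbb R^k\to[0,\infty)$ be convex, with $U(sy)=s^2U(y)$ for $s\ge0$. Let $(d_t)$ be positive and nonincreasing, with $\sum_t\sqrt{d_t}<\infty$. Suppose that vectors $y_t,p_t$ satisfy $\|y_t\|\asymp d_t\asymp d_{t+1}$ and, for large $t$,*

$$y_{t-1}-(1+\delta)y_t+\delta y_{t+1}=(1-\delta)p_t, \tag{9}$$

$$U(y)\ge U(y_t)+p_t\cdot(y-y_t)-O(d_t^3)\quad\text{uniformly in }y. \tag{10}$$

*Then the directions $\hat y_t=y_t/\|y_t\|$ satisfy $\hat y_{t+1}-\hat y_t\to0$.*

**Proof.** For a bounded sequence $Z=(Z_s)_{s\ge0}$ in $\mathbb R^k$, put

$$Q(Z)=\sum_{s\ge1}\delta^{s-1}\left[\tfrac12\|Z_s-Z_{s-1}\|^2+(1-\delta)U(Z_s)\right].$$

Let $N(y)$ be the infimum of $Q$ over such sequences with $Z_0=y$. The function $N$ is finite, nonnegative, convex, and positively homogeneous of degree two. So is $F=(1-\delta)U+\delta N$. Separating the first term of $Q$ gives

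$$N(y)=\min_z\left\{\tfrac12\|z-y\|^2+F(z)\right\}. \tag{11}$$

The objective in (11) is strongly convex. Its unique minimizer $P(y)$ satisfies $P(sy)=sP(y)$ for $s>0$.

We first show that $y_{t+1}$ is close to $P(y_t)$. Fix a large $t$, put $Y_s=y_{t+s}$, and let $h$ be a bounded sequence with $h_0=0$. By (10) and convexity of the squared norm,

$$Q(Y+h)-Q(Y)\ge\sum_{s\ge1}\delta^{s-1}\left[(Y_s-Y_{s-1})\cdot(h_s-h_{s-1})+(1-\delta)p_{t+s}\cdot h_s\right]-O(d_t^3),$$

uniformly in $h$. The series converges absolutely, and by (9) the coefficient of each $h_s$ with $s\ge1$ is zero. Consequently,

$$\tfrac12\|y_{t+1}-y_t\|^2+F(y_{t+1})\le Q(Y)\le N(y_t)+O(d_t^3).$$

Strong convexity in (11) gives $\|y_{t+1}-P(y_t)\|=O(d_t^{3/2})$. Since $\|y_{t+1}\|\asymp\|y_t\|\asymp d_t$, there is an $\eta>0$ with $\|P(\hat y_t)\|\ge\eta$ for large $t$. Moreover, the unit vector $\zeta_t=P(\hat y_t)/\|P(\hat y_t)\|$ satisfies

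$$\|\hat y_{t+1}-\zeta_t\|=O(\sqrt{d_t}). \tag{12}$$

Now define $\Phi(y)=\max_z\{y\cdot z-\frac12\|z\|^2-F(z)\}$. The maximum is attained at $P(y)$. Using $z=P(\hat y_t)$ as a candidate in $\Phi(\zeta_t)$, we get

$$\Phi(\zeta_t)-\Phi(\hat y_t)\ge P(\hat y_t)\cdot(\zeta_t-\hat y_t)=\tfrac12\|P(\hat y_t)\|\,\|\zeta_t-\hat y_t\|^2.$$

Being finite and convex, $\Phi$ is bounded and Lipschitz on the unit sphere. By (12),

$$\tfrac\eta2\|\zeta_t-\hat y_t\|^2\le\Phi(\hat y_{t+1})-\Phi(\hat y_t)+O(\sqrt{d_t}).$$

The right side has bounded partial sums, so $\zeta_t-\hat y_t\to0$. Together with (12), this proves the lemma. ■

## 5 Optimal Allocation Plans

We begin with persistence and with the long-run level of exploration. For a given optimal plan, let $J$ be the set of arms that it uses in infinitely many periods.

**Proposition 1** *Under Assumption 1, every optimal plan has the following properties.*

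*(i) For all $t\ge1$, $b_t>0$ and $\max_im_i(x_t)>1/R$.*

*(ii) The yield $r_t$ is nonincreasing and converges to $\max\{v,1/R\}$. It is strictly decreasing if the prior is nonsingular.*

*(iii) If $v<1/R$, then $x_t$ converges to a finite vector $x_\infty$, and*

$$m_i(x_\infty)\le1/R\ \text{ for all }i,\qquad m_i(x_\infty)=1/R\ \text{ for }i\in J. \tag{13}$$

*(iv) If $v>1/R$, or if $v=1/R$ and the prior is nonsingular, then $|x_t|\to\infty$, and every limit point of $x_t/|x_t|$ is a maximizer in (1).*

*(v) In all cases $b_t\to b^*(v)$. This limit is positive if and only if $v>1/R$.*

**Proof.** (i) We have $W(x_0)>0$. Suppose $W(x_{t-1})>0$. If $b_t$ were zero, we would have $W(x_{t-1})=\delta W(x_{t-1})$. Hence $\alpha_{t,i}>0$ for some $i$.

Suppose that $W(x_t)=0$. Then the plan cut off after period $t$ is also optimal. For that plan $\delta H_{t+1}=Rf(x_t)$, so Lemma 1(a) gives $Rf_i(x_t)\ge S_{t-1}$. In particular, $\theta_i>0$ with positive probability, so $S_{t-1}>S_t$. Thus $Rm_i(x_t)>1$, contradicting (7). Hence $W(x_t)>0$, and (i) follows by induction and (7).

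(ii)–(iv) Monotonicity follows from (i) and Lemma 1(c). We have $r_t>1/R$ for every $t$. Otherwise (5) would give $g_s\le0$ for all $s\ge t$, contrary to $W(x_{t-1})>0$.

We also have $r_t\ge v$. Otherwise, for all $s\ge t$,

$$S_s>S_{t-1}e^{-v(b_t+\cdots+b_s)}.$$

Replacing $\alpha_s$ by $b_su^*$ for all $s\ge t$ would make each $S_s$ at most the right side, and would lower (2). Therefore $r_\infty=\lim r_t\ge\max\{v,1/R\}$. There are now two cases.

Suppose $|x_t|\to\infty$. The ratio $-\ln S_t/|x_t|$ is the average of $r_1,\ldots,r_t$ with weights $b_1,\ldots,b_t$, so it tends to $r_\infty$. For $\theta^0\in\operatorname{supp}\mu$ and $\varepsilon>0$,

$$S(x)\ge\mu\{\theta:|\theta-\theta^0|<\varepsilon\}\;e^{-\theta^0\cdot x-\varepsilon|x|},$$

and the first factor is positive. Thus every limit point $u$ of $x_t/|x_t|$ satisfies

$$r_\infty\le\inf_{\theta^0\in\operatorname{supp}\mu}\theta^0\cdot u\le v.$$

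In this case $r_\infty=v\ge1/R$, and $u$ is a maximizer in (1).

Suppose instead that $x_t$ has a finite limit $x_\infty$. Then $b_t\to0$ and $\delta H_{t+1}\to Rf(x_\infty)$, so Lemma 1(a)–(b) gives (13). Eventually only arms in $J$ are used, so (4) gives $r_\infty=1/R$, and hence $v\le1/R$. If $v=1/R$, then $\theta\cdot u^*\ge v$ almost surely, while by (13) its mean under $\mu_{x_\infty}$ is at most $v$. It is then almost surely constant, so the prior is singular.

The two cases together prove (ii)–(iv).

(v) If $v<1/R$, then (iii) gives $b_t\to0=b^*(v)$. Let $v\ge1/R$, and let $C_t$ be the minimal cost under the prior $\mu_{x_t}$. Using the mixture $u^*$ shows that $C_{t-1}\le K(v)$. All yields after period $t$ are at most $r_t$, so $C_t\ge K(r_t)$. Hence

$$c+b_t+\delta e^{-r_tb_t}K(r_t)\le c+b_t+\delta e^{-r_tb_t}C_t=C_{t-1}\le K(v).$$

Since $r_t\to v$, every limit point of $b_t$ attains the minimum in (6) at $r=v$. It must equal $b^*(v)$. ■

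In Hu and Zou's model, $v=0$ and $m(x_t)=\lambda\pi_t$. Proposition 1 then gives their conclusions that $\alpha_t>0$, $\alpha_t\to0$, and $\pi_t\to\pi_{\min}$. With correlated arms, a failure can raise some posterior means. The quantity that still never rises is the yield of the mixture actually chosen.

Our main result describes how exploration fades when the guaranteed rate is below break-even.

**Proposition 2** *Suppose Assumption 1 holds and $v<1/R$. Fix any optimal plan. Let $\Omega$ be the covariance matrix of $(\theta_i)_{i\in J}$ under $\mu_{x_\infty}$, and put*

$$\sigma^2=\min\{u^\top\Omega u:\ u\in\mathbb R^J_+,\ |u|=1\}.$$

*Then $\sigma^2>0$, and the following statements hold.*

*(i) Every limit point $w$ of the shares $u_t$, viewed as a vector in $\mathbb R^J$, attains this minimum and satisfies $\Omega w=\sigma^2\mathbf 1$. In particular, if $\Omega$ is nonsingular,*

$$u_t\to\frac{\Omega^{-1}\mathbf 1}{\mathbf 1^\top\Omega^{-1}\mathbf 1}.$$

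*(ii) There is a constant $D>0$ such that $b_t=D\rho^t+O(\rho^{2t})$, where $\rho$ is the unique root in $(0,1)$ of*

$$(1-\rho)(1-\delta\rho)=(1-\delta)R^2\sigma^2\rho. \tag{14}$$

*In particular, $b_t$ is eventually strictly decreasing.*

**Proof.** By Proposition 1(i), $J$ is nonempty. We consider only dates so late that $b_t<1$ and no arm outside $J$ is used again, and we regard allocations as vectors in $\mathbb R^J$.

If $\sigma^2=0$, some mixture $u$ of arms in $J$ has $\theta\cdot u$ almost surely equal to its mean under $\mu_{x_\infty}$. By (13) that mean is $1/R$, contradicting $v<1/R$. So $\sigma^2>0$.

*Step 1: expansion of the marginal conditions.* Define

$$\xi_t=x_\infty-x_t,\qquad d_t=|\xi_t|>0,\qquad z_t=(1-\delta)\sum_{s\ge0}\delta^s\xi_{t+s}.$$

The vectors $\xi_t$ and $z_t$ are nonnegative, and

$$d_{t-1}=d_t+b_t,\qquad(1-\delta)d_t\le|z_t|\le d_t,\qquad z_t-\delta z_{t+1}=(1-\delta)\xi_t. \tag{15}$$

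Under $\mu_{x_\infty}$, the rates of arms $i,j\in J$ have means $1/R$ and cross moment $\Omega_{ij}+1/R^2$. Taylor's formula gives, for $i\in J$,

$$\frac{S_{t-1}}{S(x_\infty)}=1+\frac{d_{t-1}}R+O(d_{t-1}^2),\qquad\frac{f_i(x_t)}{S(x_\infty)}=\frac1R+(\Omega\xi_t)_i+\frac{d_t}{R^2}+O(d_t^2).$$

Insert the second expansion into (8). Using $\delta c=(1-\delta)R$ and $\delta\sum_{s\ge0}\delta^sb_{t+s+1}=d_t-|z_t|$, we obtain

$$\frac{\delta H_{t+1,i}}{S(x_\infty)}=1+R(\Omega z_t)_i+\frac{|z_t|}R+\frac{d_t-|z_t|}R+O(d_t^2).$$

Lemma 1(a)–(b) now gives

$$\begin{aligned}R^2(\Omega z_t)_i&\le b_t+O(d_{t-1}^2)&&\text{for all }i\in J,\\R^2(\Omega z_t)_i&=b_t+O(d_{t-1}^2)&&\text{if }\alpha_{t,i}>0.\end{aligned} \tag{16}$$

*Step 2: geometric bounds.* Some arm is used in each period, so

$$b_t=R^2\max_i(\Omega z_t)_i+O(d_{t-1}^2).$$

The maximum is $O(d_t)$, and it is at least $z_t^\top\Omega z_t/|z_t|\ge\sigma^2(1-\delta)d_t$. The error term is $o(d_t+b_t)$. It follows that

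$$b_t\asymp d_t\asymp d_{t-1}. \tag{17}$$

In particular, $d_{t-1}/d_t=1+b_t/d_t$ is bounded away from one. Hence $d_t$ decays at least geometrically, and $\sum_t\sqrt{d_t}<\infty$.

*Step 3: application of Lemma 2.* Let $A$ be the symmetric positive semidefinite square root of $\Omega$. Set

$$y_t=Az_t,\qquad p_t=A\alpha_t,\qquad M(y)=\max\{0,\max_i(Ay)_i\},\qquad U(y)=\tfrac12R^2M(y)^2.$$

The function $U$ is convex and positively homogeneous of degree two. Since $\|y_t\|\ge\sigma|z_t|$, we have $\|y_t\|\asymp d_t$. Differencing the last identity in (15) gives (9). For every $y$,

$$p_t\cdot y=\alpha_t\cdot Ay\le b_tM(y)\le U(y)+\frac{b_t^2}{2R^2}.$$

By (16) and (17),

$$p_t\cdot y_t=\frac{b_t^2}{R^2}+O(d_t^3),\qquad U(y_t)=\frac{b_t^2}{2R^2}+O(d_t^3). \tag{18}$$

These three relations imply (10). Lemma 2 therefore gives $\hat y_{t+1}-\hat y_t\to0$.

*Step 4: the limiting shares.* By (9) and Step 3, the component of $p_t$ orthogonal to $\hat y_t$ is $o(b_t)$. Also $\|p_t\|\ge\sigma b_t$, and $p_t\cdot y_t>0$ for large $t$ by (18). Hence

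$$\hat y_t-\frac{Au_t}{\|Au_t\|}\to0. \tag{19}$$

Dividing (16) by $\|y_t\|$ shows that

$$\alpha_{t,i}>0\quad\Longrightarrow\quad(A\hat y_t)_i=\max_j(A\hat y_t)_j+O(d_t). \tag{20}$$

Suppose $u_t\to w$ along a subsequence. Every arm in the support of $w$ is used at all late dates of that subsequence. By (19) and (20), $(\Omega w)_i$ is the same for all such arms. Thus $Aw$ is orthogonal to all differences between the columns of $A$ indexed by the support of $w$. It lies in the affine hull of those columns, so it is the unique point of least norm in that hull.

There are finitely many possible supports. By (19), $\hat y_t$ therefore has finitely many limit points. Its successive differences tend to zero, so it converges to some $\hat y$.

Every arm in $J$ is used infinitely often, so (20) shows that all coordinates of $A\hat y$ are equal. By (19), every limit point $w$ of $u_t$ then satisfies $\Omega w=(w^\top\Omega w)\mathbf 1$. For any mixture $u$ of arms in $J$, this gives

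$$u^\top\Omega u=w^\top\Omega w+(u-w)^\top\Omega(u-w).$$

Hence $w^\top\Omega w=\sigma^2$, which proves (i).

*Step 5: the rate.* For all large $t$, the support of $u_t$ is one that occurs infinitely often. It therefore contains the support of some limit point $w$ of the shares. Average the equalities in (16) with the weights $w$. Since $w^\top\Omega z_t=\sigma^2|z_t|$, we obtain

$$b_t=R^2\sigma^2|z_t|+O(d_t^2).$$

Put $B=(1-\delta)R^2\sigma^2$. By (15), $b_t-\delta b_{t+1}=Bd_t+O(d_t^2)$. In terms of $q_t=d_t/d_{t-1}\in(0,1)$, this reads

$$\frac1{q_t}-1-\delta(1-q_{t+1})=B+O(d_t).$$

On $[0,1]$, the left side of (14) falls from one to zero and the right side rises from zero, so $\rho$ is well defined. It satisfies $1/\rho-1-\delta(1-\rho)=B$. Subtracting, and using $q_t\rho<1$, we get

$$|q_t-\rho|\le\delta|q_{t+1}-\rho|+O(d_t).$$

Iterating forward gives $|q_t-\rho|=O(d_t)$, which is summable. The product of the ratios $q_t/\rho$ therefore converges, so $d_t/\rho^t$ tends to some $D_0>0$. The tail of that product is then $1+O(\rho^t)$, so $d_t=D_0\rho^t+O(\rho^{2t})$. Finally, $b_t=d_{t-1}-d_t$ gives (ii) with $D=D_0(1-\rho)/\rho$. ■

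The minimum-variance portfolio appears for the following reason. In the limit, all surviving arms have the same expected rate. A further small failure with shares $u$ lowers the expected rate of arm $i$ in proportion to $(\Omega u)_i$. For all these arms to stay in use, their expected rates must fall together. This requires $\Omega u$ to be proportional to $\mathbf 1$, which is the first-order condition for minimum variance.

In general, $J$ and $x_\infty$ are determined by the plan. For independent arms they can be read from the prior. Part (i) below uses the equalization argument of classical search theory (Koopman 1957; Stone 1975).

**Proposition 3** *Suppose Assumption 1 holds and $\theta_1,\ldots,\theta_n$ are independent, each with positive variance. Then $m_i$ depends only on $x_i$, and every optimal plan has the following properties.*

*(i) An arm that is used in one period is used in every later period. After each period, all arms used so far have the same posterior mean.*

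*(ii) If $v<1/R$, then $J=\{i:E\theta_i>1/R\}$. For $i\in J$, the total $x_{\infty,i}$ is the unique solution of $m_i(x_i)=1/R$. Writing $\sigma_i^2$ for the posterior variance of $\theta_i$ at that point,*

$$\frac1{\sigma^2}=\sum_{i\in J}\frac1{\sigma_i^2},\qquad u_{t,i}\to\frac{\sigma^2}{\sigma_i^2}\quad(i\in J).$$

**Proof.** (i) The function $\ln S$ is a sum of strictly convex functions of the separate coordinates, and each $m_i$ is strictly decreasing. For $X>0$, let $\chi(X)$ be the unique minimizer of $S$ on $\{x\ge0:|x|=X\}$. There is a multiplier $\Lambda(X)$ such that $m_i(\chi_i(X))\le\Lambda(X)$, with equality when $\chi_i(X)>0$.

Let $X'>X$. Some $j$ has $\chi_j(X')>\chi_j(X)$, so

$$\Lambda(X')=m_j(\chi_j(X'))<m_j(\chi_j(X))\le\Lambda(X).$$

If $\chi_i(X)>0$, it follows that $m_i(\chi_i(X'))<m_i(\chi_i(X))$, and hence that $\chi_i(X')>\chi_i(X)$. Thus each coordinate of $\chi$ is nondecreasing, and is strictly increasing once positive.

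Given an optimal plan, the plan with cumulative allocations $\chi(|x_t|)$ is therefore feasible and has the same exploration times. By (2), it has a strictly lower cost unless $x_t=\chi(|x_t|)$ for all $t\ge1$. So this equality holds. Since $|x_t|$ is strictly increasing by Proposition 1(i), part (i) follows.

(ii) By (i), arms outside $J$ are never used, so (13) gives $E\theta_i\le1/R$ for them. For $i\in J$ we have $E\theta_i>m_i(x_{\infty,i})=1/R$. The matrix $\Omega$ is diagonal, and Proposition 2(i) gives the two formulas. ■

Suppose in particular that each independent arm is of Hu and Zou's kind, with rate either $0$ or $\lambda_i$. Then $v=0$ and $R^2\sigma_i^2=R\lambda_i-1$. The limiting shares are proportional to $1/(R\lambda_i-1)$, so among the arms worth trying, the harder ones eventually receive more time. With a single arm, (14) gives the exact ratio in their model:

$$\frac{\alpha_{t+1}}{\alpha_t}\to\rho=1+\frac{\lambda(\gamma-1)}2-\sqrt{\left(1+\frac{\lambda(\gamma-1)}2\right)^2-\frac1\delta}.$$

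Two examples show that independence cannot be dropped from Proposition 3(i), and that "eventually" cannot be dropped from Proposition 2(ii).

**Example 1 (An abandoned arm).** Let $\delta=1/2$ and $\gamma=2$, so $c=R=1$. Let $\theta=(2,7/4)$ with probability $0.99$ and $\theta=(0,3/4)$ otherwise. Assumption 1 holds, and $v=3/4$. For any plan, (8) gives

$$H_{2,1}-H_{2,2}\ge0.99\,e^{-2}/4-0.03>0.$$

By Lemma 1(a), every optimal plan begins with arm 1 alone. Let $\pi_\infty$ be the limiting probability of the first state. By (13), $m_2(x_\infty)=3/4+\pi_\infty\le1$, so $m_1(x_\infty)=2\pi_\infty\le1/2$. Hence arm 1 is not in $J$. It is abandoned at a finite date, while arm 2 is explored forever.

**Example 2 (A rising allocation).** Let $n=1$, $\delta=1/2$, and $\gamma=4$, so $c=R=3$. Let $\theta$ equal $0$, $1$, and $\lambda$ with probabilities $1/5$, $1/5$, and $3/5$, where $\lambda$ is large. Lemma 1(a) gives

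$$1\le\delta H_2\le4f(\alpha_1)\le\tfrac45+\tfrac{12}5\lambda e^{-\lambda\alpha_1},$$

so $\alpha_1\le\ln(12\lambda)/\lambda$. By (3), a nonincreasing optimal plan would gain at most $3(\frac35+\frac25\alpha_1)$, which tends to $9/5$ as $\lambda\to\infty$. But the gain of the plan $(\lambda^{-1/2},1/3,0,0,\ldots)$ tends to

$$\tfrac95+\tfrac1{10}\left[3(1-e^{-1/3})-\tfrac23\right]>\tfrac95.$$

Thus, for large $\lambda$, no optimal plan is nonincreasing. The agent first checks cheaply whether the problem is easy, and works harder after learning that it is not.

Finally, the rate in Proposition 2 bounds what the agent loses if she is made to stop.

**Corollary 1** *Suppose Assumption 1 holds and $v<1/R$, and let $\rho$ be the ratio of any optimal plan. Forbidding exploration after period $T$ lowers the optimal payoff by an amount that is positive for every $T$ and is $O((\delta\rho^2)^T)$.*

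**Proof.** The constrained problem has a solution by compactness. By Proposition 1(i), that solution is not optimal without the constraint, so the loss is positive.

Cutting off the given optimal plan after period $T$ loses $\ell\sum_{t>T}\delta^{t-1}g_t$. By (4) and (13), $r_t\le1/R+O(d_{t-1})$. Proposition 2(ii) and (5) then give $g_t\le O(\rho^{2t})$, and summing proves the bound. ■

## 6 References

Benkert, J.-M., & Letina, I. (2025). Never-ending search for innovation. arXiv:2412.03227.

Bungert, L., Hait-Fraenkel, E., Papadakis, N., & Gilboa, G. (2021). Nonlinear power method for computing eigenvectors of proximal operators and neural networks. SIAM Journal on Imaging Sciences, 14(3), 1114-1148.

Gittins, J. C., & Jones, D. M. (1974). A dynamic allocation index for the sequential design of experiments. Progress in Statistics, 241-266.

Hu, A., & Zou, L. (2024a). Optimal allocation strategies in a discrete-time two-armed bandit problem. Working paper, February 28.

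Hu, A., & Zou, L. (2024b). Optimal allocation strategies in a discrete-time exponential bandit problem. Working paper, September 17.

Hu, A., & Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27.

Journée, M., Nesterov, Y., Richtárik, P., & Sepulchre, R. (2010). Generalized power method for sparse principal component analysis. Journal of Machine Learning Research, 11, 517-553.

Keller, G., Rady, S., & Cripps, M. (2005). Strategic experimentation with exponential bandits. Econometrica, 73(1), 39-68.

Klein, N., & Rady, S. (2011). Negatively correlated bandits. Review of Economic Studies, 78(2), 693-732.

Koopman, B. O. (1957). The theory of search III: The optimum distribution of searching effort. Operations Research, 5(5), 613-626.

Malueg, D. A., & Tsutsui, S. O. (1997). Dynamic R&D competition with learning. RAND Journal of Economics, 28(4), 751-772.

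Markowitz, H. (1952). Portfolio selection. Journal of Finance, 7(1), 77-91.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France, 93, 273-299.

Stone, L. D. (1975). Theory of Optimal Search. Academic Press.

Wu, N. (2026). Solving problems of unknown difficulty. arXiv:2604.00156.
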